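\documentclass[acmsmall,nonacm]{acmart}
\usepackage[capitalise]{cleveref}
\newcommand\R{\mathbb R}
\newcommand\In{\mathrm{In}}
\newcommand\Out{\mathrm{Out}}
\newcommand\Rev{\mathrm{Rev}}
\newcommand\Walk{\mathrm{Walk}}
\newcommand\dn{\mathrm{down}}
\newcommand\sd{\mathrm{side}}
\newcommand\upp{\mathrm{up}}
\newcommand\ser{\mathrm{ser}}
\newcommand\len{\mathrm{len}}
\newcommand\tm{\mathrm{time}}
\newcommand\work{\mathrm{work}}
\newcommand\Over{\mathrm{over}}
\newcommand\Block{\mathrm{Block}}
\newcommand\seq{\mathbin{;}}

\begin{document}

\title[The Price of Nested Parallelism in Reverse AD]{The Price of Nested Parallelism in Reverse AD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Tight Work--Span--Space Bounds for Black-Box Differentiation of Branch-Free Fork-Join Programs}

\begin{abstract}
For sequential programs, checkpointing computes gradients with logarithmic overhead in both time and memory.
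We determine what becomes of this guarantee under the fork-join parallelism of functional array languages, where a derivative should preserve three costs: work, span and space.
We consider branch-free programs over array primitives, and fork-join derivative programs that treat these primitives as black boxes: they may recompute values, apply transposed derivatives, and linearly combine or atomically accumulate cotangents of the same variable.
In this model, the least overhead that can be guaranteed in all three costs at once, for programs of work $W$, is $2^{\Theta(\sqrt{\log W})}$.
In particular, it is not polylogarithmic.
The upper bound is a purely functional transformation with span overhead $O(\log^2 W)$, which can also be tuned to constant work overhead and $O(W^\varepsilon)$ space overhead.
It calls backpropagators several times, on different summands of a cotangent.
This is necessary in our model: a method that calls each of them once, as CHAD and checkpointing do, has overhead $W^{\Omega(1)}$ in one of the three costs on some programs.
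\end{abstract}

\keywords{automatic differentiation, checkpointing, nested parallelism, lower bounds}

\maketitle

\section{Introduction}\label{sec:intro}

Reverse-mode automatic differentiation (AD) computes a gradient with a constant factor more work than the original program~\cite{linnainmaa,baur-strassen}.
In its basic form it keeps every intermediate value, so its memory grows with the running time.
For sequential programs there is a classical remedy.
Griewank's checkpointing~\cite{griewank} recomputes values from a few snapshots, and pays only a logarithmic factor in both time and memory.

Much of the code that we want to differentiate is written in parallel array languages, whose parallelism is \emph{nested}: tasks are joined in the reverse of the order in which they were forked.
The standard cost semantics for such languages assigns three numbers to a program, its work, span and space, and derives from them guarantees for any number of processors~\cite{blelloch-greiner,blumofe-leiserson}.
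Existing AD methods do not control all three uniformly in the program.
Smeding and V\'ak\'ar~\cite{efficient-chad} give the CHAD transformation a constant work overhead, independent of the program, by avoiding all recomputation; they leave open what the complexity criterion for parallel programs should be.
PARAD~\cite{parad} preserves work and, up to a polylogarithmic factor, span, but records the whole execution.
Futhark~\cite{futhark-ad} saves memory by recomputation, with an overhead that depends on the nesting depth.
Checkpointing a serial execution saves memory but gives up the parallelism.

The natural hope is that Griewank's theorem has a parallel version, with polylogarithmic overhead in all three costs.
We show that for black-box differentiation it does not, and we determine what is achievable.
All our results concern branch-free programs and the class of derivative programs defined in \cref{sec:model}.
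Writing $W$ for the work of the source program, our contributions are:
\begin{itemize}
\item a purely functional transformation that, for every $h\ge1$, has work overhead $O(h2^h)$, span overhead $O(\log^2W)$ and space overhead $O(h^2W^{2/h})$ (\cref{sec:algorithm,sec:complexity});
\item a lower bound that matches this trade-off up to constants in the exponents, even if the derivative program may use atomic accumulation and is run by the most memory-efficient scheduler (\cref{sec:lower});
\item the conclusion that the optimal simultaneous overhead is $2^{\Theta(\sqrt{\log W})}$, and that it rises to $W^{\Omega(1)}$ if each backpropagator may be called only once (\cref{sec:consequences}).
\end{itemize}

\section{Fork-Join Programs and Their Reverse Schedules}\label{sec:model}

\paragraph{Programs}
A variable $v$ holds a vector in $\R^{|v|}$, and we call $|v|\geq1$ its \emph{size}.
An \emph{instruction} has the form $v\gets\mathsf{op}(u)$ or $v\gets\mathsf{op}(u,u')$.
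Each instruction has its own smooth primitive $\mathsf{op}$ and an integer \emph{work}, which is at least the total size of its operands and result.

A \emph{program} is a binary tree whose leaves are instructions and whose internal nodes are sequential compositions $P\seq Q$ or parallel compositions $P\parallel Q$.
In a functional language these are let-bindings and parallel pairs.
For instructions $I$ and $J$ we write $I\prec J$ if their least common ancestor is a sequential node with $I$ on the left.
Every variable is assigned once, and an instruction $J$ reads only program inputs and results of instructions $I\prec J$.
A source program has one output, which is the result of an instruction.
A \emph{path} is a sequence of variables in which each is an operand of the instruction that defines the next.

\paragraph{Cost Model}
The \emph{work} $W$ of a program is the sum of the work of its $N$ instructions, so $N\le W$.
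The \emph{span} $D$ of an instruction is $1$, and
\[
 D(P\seq Q)=D(P)+D(Q),\qquad D(P\parallel Q)=1+\max(D(P),D(Q)).
\]
An \emph{execution order} is a linear extension of $\prec$.
The \emph{serial order} is the left-to-right one.
A \emph{cut} is a position before, between or after the instructions in an execution order.
A value is \emph{stored} at a cut if it is an input or has been computed, and it is an output or is still to be read.
The \emph{space} $S$ is the largest total size stored at a cut of the serial order.
We do not charge for control frames, or for scratch memory inside a primitive.
Logarithms are to base $2$.

\paragraph{Reverse Schedules}
A \emph{reverse schedule} for $P$ is again a fork-join program, and we call its instructions \emph{steps}.
Its inputs are those of $P$ and a cotangent for the output of $P$, the \emph{seed}.
Each of its values is either a \emph{primal copy} or a \emph{cotangent} of one variable of $P$, and has the size of that variable.
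There are four kinds of step.
\begin{enumerate}
\item A \emph{primal step} executes an instruction of $P$ on primal copies of its operands.
\item A \emph{transposed step} for an instruction $v\gets\mathsf{op}(\ldots)$ and one of its operands $u$ reads primal copies of the operands and a cotangent $\bar v$ of $v$. It produces the cotangent $(\partial_u\mathsf{op})^t\,\bar v$ of $u$.
\item A \emph{linear step} forms a fixed linear combination of two cotangents of the same variable.
\item An \emph{accumulation step} adds a cotangent of $v$ to a \emph{cell} for $v$. A cell starts at zero and can be read as a cotangent of $v$. Its updates may be parallel to each other, but every read must be ordered by $\prec$ with respect to every update. A cell is stored from its first update to its last use.
\end{enumerate}
The first two kinds have the work of their instruction, and the last two have work $3|v|$.
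A reverse schedule must return the transposed derivative of $P$ applied to the seed, \emph{for every choice of primitives}.
This is the sense in which primitives are black boxes.
Nothing else is prescribed: steps may be repeated, and the tree of the schedule need not resemble that of $P$.

The three \emph{overheads} of a schedule are its work, span and space divided by those of $P$.
A schedule is \emph{single-use} if it has at most one transposed step for each instruction and operand.
Taping, CHAD and checkpointing are all single-use.

\section{Key Ideas}\label{sec:key-ideas}

\paragraph{The Complexity Results}
We prove the following two theorems. All implicit constants are absolute.

\begin{theorem}\label{thm:upper}
Let $P$ have $N\ge2$ instructions, work $W$, span $D$ and space $S$, and let $h$ be an integer with $1\le h\le\lceil\log N\rceil$.
Then $P$ has a reverse schedule without cells, computable in polynomial time, with
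\[
 \text{work } O(h2^h\,W),\qquad \text{span } O(D\log^2N),\qquad \text{space } O(h^2N^{2/h}\,S).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For all integers $h\ge1$ and $t\ge\max(2^h,1024)$ there is a program of work $W\le t^{300h}$ with the following property.
Every reverse schedule whose three overheads are at most $t$ spends work at least $1.07^h\,W/10$ on transposed steps.
This holds even if the space of the schedule is measured in an execution order of its own choice.
\end{theorem}

Together they say that a large constant work overhead $c$ goes with an overhead of $W^{\Theta(1/\log c)}$ in span or space.
If span is ignored, checkpointing achieves space overhead $W^{O(1/c)}$.
So for a given memory budget, keeping the parallelism costs exponentially more work.

\paragraph{Identifying the Obstacle}
The rest of this section is informal.
Consider the following program, where $\mathit{go}_{k+1}$ is the identity:
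\[
 \mathit{go}_i\ x_{i-1}\;=\;\mathbf{let}\ x_i=a_i(x_{i-1})\ \mathbf{in}\ \mathbf{let}\ \langle y_i,z\rangle=\big(b_i(x_i)\parallel \mathit{go}_{i+1}\ x_i\big)\ \mathbf{in}\ c_i(z,y_i).
\]
Suppose that the $x_i$ are large, the $y_i$ are small and the $b_i$ are slow.
All the $b_i$ can overlap, and yet the serial order stores only $O(1)$ large values.

In the derivative, the backpropagator $b_i^t$ needs the large value $x_i$ and returns a large cotangent.
That cotangent must enter the chain $a_k^t,\ldots,a_1^t$ at position $i$.
To preserve the span, many $b_i^t$ must be forked before the first is joined.
To preserve the space, their arguments must be produced, and their results consumed, a few at a time.
This calls for a pipeline, in which the first task forked is the first joined, and a pipeline is not nested.

\paragraph{Using Linearity}
Backpropagators are linear, so they need not wait for a complete cotangent.
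Cut the chain into a few segments.
In parallel, each segment propagates the contributions of its own $b_i^t$ to its left end.
A separate pass, which involves no slow $b_i^t$, carries these results through the remaining $a_i^t$.
Each $a_i^t$ is now called twice.
Doing this recursively on $h$ scales gives the factor $2^h$.

\paragraph{Why the Doubling Compounds}
The lower bound nests the example in itself.
Nesting it only in the $a_i$ is not enough for our argument, because segments that run in parallel have time to spare and can run their inner $b_i^t$ one after another.
We therefore nest it in the $b_i$ too.
At each level, a schedule must either traverse $a_i$ twice or traverse $b_i$ in much less time than is available.
A potential function that puts a price on spare time turns this choice into exponential growth.

\section{Building the Schedule}\label{sec:algorithm}

Fix $P$ and $h$, and put $\ell=\lceil\log N\rceil$ and $\lambda=\lceil N^{1/h}\rceil$.

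\paragraph{Fragments and Pools}
A \emph{fragment} $X$ is a set of instructions of $P$.
It becomes a program if we delete the other leaves and contract the nodes that have one child left.
Let $\In(X)$ be the variables that $X$ reads but does not define.
Let $\Out(X)$ be the variables defined in $X$ that are read outside $X$ or are the output.

A \emph{pool} holds at most one cotangent for each variable, and a missing entry means zero.
We know which entries a pool has when we generate the schedule, so splitting or sharing pools generates no code.
To \emph{add} two pools, we add their common entries in a balanced parallel tree of linear steps, with span $O(\ell)$.

For each fragment $X$ with at most $\lambda^j$ instructions we construct code $\Rev_j(X)$.
It receives primal copies of $\In(X)$ and a pool on $\Out(X)$.
It returns, as a pool on $\In(X)$, the transposed derivative of $X$ applied to the given pool.
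The code $\Rev_0(X)$ has at most two transposed steps and one addition, and the final schedule is $\Rev_h(P)$.
To \emph{reverse} a fragment $Y$ on a pool, we remove the entries for the variables defined in $Y$, pass them to the code for $Y$, and add its results to the pool.

\subsection{Step 1: The Skeleton}\label{sec:skeleton}

A \emph{context} $C$ is a subtree from which a smaller subtree, the \emph{hole}, has been removed.
We write $C[H]$ for the context with its hole $H$ restored.
The subtrees that hang from the tree path leading to the hole are the \emph{side subtrees} of $C$.
Each of them \emph{precedes} the hole, \emph{follows} it, or is \emph{parallel} to it.
Let $C^+$ consist of the side subtrees that come after the hole in the serial order.

Let $j\ge1$, and call a subtree or context of $X$ \emph{small} if it has at most $\lambda^{j-1}$ instructions.

\begin{lemma}\label{lem:skeleton}
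$X$ can be written as a tree with at most $8\lambda$ nodes, whose leaves are small subtrees, whose unary nodes are small contexts, and whose binary nodes are `$\seq$' or `$\parallel$'.
\end{lemma}

\begin{proof}
Assume that $X$ is not small, and call a node big if its subtree is not small.
Fewer than $\lambda$ big nodes have no big child, because their subtrees are disjoint.
Hence fewer than $\lambda$ have two big children.
We keep both kinds as binary nodes, and the children of the first kind as leaves.
The other big nodes form fewer than $2\lambda$ maximal tree paths, with small side subtrees.
Cut each path greedily into small contexts.
Two consecutive contexts together have more than $\lambda^{j-1}$ instructions, so there are at most $2\lambda+2\lambda$ contexts.
\end{proof}

We call this tree the \emph{skeleton}, and its small subtrees and contexts the \emph{pieces}.
The code $\Rev_j(X)$ begins by executing $X$ once.
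It \emph{saves} $\In(Y)$ for every piece $Y$, and $\In(C^+)$ for every piece $C$ that is a context.

\subsection{Step 2: Sweeps}\label{sec:sweeps}

For a small context $C$, we will need to reverse the side subtrees that precede its hole, and separately those that follow it.
We supply their primal inputs by ordinary multi-level checkpointing.

Let $Y_1,\ldots,Y_n$ be either the side subtrees that precede the hole or all the side subtrees in $C^+$, in serial order.
In both cases, $Y_i$ reads only its own variables, those of earlier $Y_{i'}$, and saved values.
A \emph{sweep} of this list is defined as follows.
\begin{itemize}
\item If $n=1$, reverse $Y_1$ using $\Rev_{j-1}$. If $Y_1$ is parallel to the hole, do nothing instead.
\item If $n>1$, cut the list into at most $\lambda$ parts of length at most $\lceil n/\lambda\rceil$. \emph{Replay} $Y_1,\ldots,Y_n$ with primal steps, and keep for each part the values that it reads from earlier parts. Then sweep the parts from last to first.
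\end{itemize}
Since $n\le\lambda^h$, a sweep replays each $Y_i$ at most $h$ times.

\paragraph{Hoisting}
A sweep is a sequence of replays and reversals, so it would serialise the side subtrees in $C^+$ that are parallel to the hole.
However, all inputs of such a subtree are saved values, because no other subtree in $C^+$ precedes it.
We therefore compose a sequence from left to right, and attach each replay $Y$ of this kind to the code $G$ built so far as $G\parallel Y$ instead of $G\seq Y$.
We call this \emph{hoisting}.
It leaves the serial order unchanged, and it makes all hoisted replays of one sequence parallel to each other.

\subsection{Step 3: Layers}\label{sec:layers}

For a subtree $U$ of the skeleton we now define code $\Walk(U)$, which has the specification of $\Rev$ but may use the saved values.
After its initial execution of $X$, $\Rev_j(X)$ calls $\Walk$ on the whole skeleton.

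Descend from the root of $U$, always to a child with the most skeleton nodes.
This writes $U=L_1[L_2[\cdots L_n[Y]\cdots]]$, where $Y$ is a small subtree.
Each \emph{layer} $L_i$ is either a small context, or a binary node together with its other child $V$.
Such a $V$ has at most half as many skeleton nodes as $U$.
Each layer has three blocks of code:
\[
\begin{array}{l|l|l|l}
\text{layer }L & \dn(L) & \sd(L) & \upp(L)\\\hline
[\,]\seq V & \text{reverse $V$ by }\Walk & & \\
V\seq[\,] & & & \text{reverse $V$ by }\Walk\\
V\parallel[\,]\text{ or }[\,]\parallel V & & \Walk(V) & \\
\text{small context }C & \text{sweep }C^+ & \Rev_{j-1}(C) & \text{sweep the preceding subtrees}
\end{array}
\]
Empty entries are omitted from the code. The basic way to reverse $L[H]$ is
\begin{equation}\label{eq:layer}
 \sd(L)\ \parallel\ \big(\dn(L)\seq\text{reverse }H\seq\upp(L)\big).
\end{equation}
The pool is threaded through the right-hand branch, and the results of $\sd(L)$ are added to it after the join.
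The block $\sd(L)$ receives the entries for variables defined in $L$, as they are before $\dn(L)$, and these entries leave the pool.
For a small context $C$ there are three further rules.
\begin{itemize}
\item Entries for variables defined in subtrees that follow the hole go to $\sd(C)$ and also stay in the pool.
\item $\sd(C)$ discards its results for variables defined in $H$.
\item $\dn(C)$ discards every result for a variable that is defined neither in $H$ nor in a subtree that follows $H$.
\end{itemize}

\begin{lemma}\label{lem:layer}
The code in \cref{eq:layer} reverses $L[H]$.
\end{lemma}

\begin{proof}
For binary nodes this is the chain rule.
For a context $C$, the transposed derivative of $C[H]$ is a sum over the paths from its inputs to the variables that have an entry in the pool.
The paths that use no instruction of $H$ are exactly those counted by $\sd(C)$.
The instructions along a path increase in $\prec$.
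So any other path consists of a part in the subtrees that precede $H$, a non-empty part in $H$, and a part in the subtrees that follow $H$.
These are exactly the paths counted by the right-hand branch.
\end{proof}

\subsection{Step 4: Groups}\label{sec:groups}

If we nested \cref{eq:layer} directly, every layer would wait for its own hoisted replays.
We let consecutive layers share this wait.

Let $\ser(L)$ be the total span of the side subtrees of $L$ that precede or follow its hole.
Then $D(L[H])\ge\ser(L)+D(H)$, so $\sum_i\ser(L_i)\le D(U)$.
Go through the layers from the outside in, and close a \emph{group} as soon as its total $\ser$ exceeds $D(U)/\ell$.
This gives at most $\ell+1$ groups.
For a group $L_a,\ldots,L_b$ with hole $H$ we generate
\begin{equation}\label{eq:group}
\begin{array}{l}
 \dn(L_a)\seq\cdots\seq\dn(L_{b-1})\seq{}\\
 \big(\sd(L_a)\parallel\cdots\parallel\sd(L_b)\parallel(\dn(L_b)\seq\text{reverse }H\seq\upp(L_b))\big)\seq{}\\
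 \upp(L_{b-1})\seq\cdots\seq\upp(L_a).
\end{array}
\end{equation}
Here ``reverse $H$'' is the code of the next group or, after the last group, the reversal of $Y$ by $\Rev_{j-1}$.
We hoist over the whole first line as one sequence, and over $\dn(L_b)$ as another.

This computes the same pool as nesting \cref{eq:layer}.
Indeed, $\sd(L_i)$ receives the same entries as before.
Its results concern variables defined outside $L_i$ and its hole.
Within the group, only the blocks $\upp(L_{i'})$ with $i'<i$ can use them, and those come after the join.

\section{Complexity Proof}\label{sec:complexity}

We prove \cref{thm:upper}.
Correctness follows from \cref{lem:layer} and \cref{sec:groups} by induction.
The \emph{frame} of a call $\Rev_j(X)$ is all its code outside calls of $\Rev_{j-1}$.

\paragraph{Work}
A frame executes each instruction of $X$ at most $h+1$ times.
It passes each instruction to at most two calls of $\Rev_{j-1}$: one for its piece and one in a sweep.

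We bound the additions by amortisation, as in~\cite{efficient-chad}.
Each addition consumes two pool entries and produces one, so it suffices to bound the total size of the entries that are created in other ways.
They are received by the frame, shared with some $\sd(C)$, or returned by some $\Rev_{j-1}(Y)$.
Their sizes are at most the work of $X$, $C$ and $Y$, respectively.
Hence the frame has $O(h)$ times the work of $X$.

Summing over the $h$ levels gives work $O(h2^hW)$.
The same count with all sizes set to $1$ gives $O(h2^hN)$ steps, so the construction takes polynomial time.

\paragraph{Span}
Consider $\Walk(U)$, and suppose that every call of $\Walk$ or $\Rev_{j-1}$ that it makes directly, on a fragment $Y$, has span at most $\Lambda\cdot D(Y)$.

Take a chain of these calls that are ordered by $\prec$.
If it contains no $\sd$ block, its fragments have total span at most $D(U)$.
Otherwise it contains exactly one, say $\sd(L_i)$ in the group $L_a,\ldots,L_b$.
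Its other calls then belong to $\dn$ and $\upp$ blocks of layers before $L_b$.
The fragments have total span at most
\[
 \Big(\sum_{i'<i}\ser(L_{i'})+D(L_i)\Big)+\sum_{a\le i'<b}\ser(L_{i'})\ \le\ D(U)+D(U)/\ell.
\]

Now consider the rest of the code.
The layers of $U$ have at most $D(U)$ side subtrees in total, since each adds at least $1$ to the span.
Along any chain, therefore:
\begin{itemize}
\item replays that are not hoisted, and forks outside pool additions, contribute $O(hD(U))$;
\item hoisted replays contribute at most $2(\ell+1)D(U)$, since a chain meets at most one in each sequence;
\item pool additions, one for each call, contribute $O(\ell D(U))$.
\end{itemize}
So $\Walk(U)$ has span at most $\big((1+1/\ell)\Lambda+O(\ell)\big)D(U)$.

The initial execution in $\Rev_j(X)$ adds $D(X)$.
Calls of $\Walk$ and $\Rev$ are nested to depth $O(h\log(8\lambda))=O(\ell)$, and $(1+1/\ell)^{O(\ell)}=O(1)$.
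The total span is therefore $O(\ell^2D)$.

\paragraph{Space}
Every fragment passed to $\Rev$, and every $C^+$, is a union of at most $h+1$ intervals of the serial order of $P$.
This is because passing to a subtree or context adds at most one interval.
For such a fragment $Y$, each variable in $\In(Y)\cup\Out(Y)$ is stored by $P$ at one of the ends of these intervals.
So $\In(Y)\cup\Out(Y)$ has size $O(hS)$.

At any cut of the serial order of the schedule, at most $h+1$ frames are active, and every stored value belongs to one of them.
One frame stores the following.
\begin{itemize}
\item Its inputs and saved values, of size $O(\lambda hS)$.
\item The working values of one execution or replay. The program $P$ stores these at the corresponding cut, so they have size at most $S$.
\item At most $\lambda h$ sets kept by one sweep, each of size at most $S$ for the same reason.
\item $O(\lambda)$ pools: one for each active $\Walk$, and the argument or result of each $\sd$ block. Their entries are for variables in $\Out(X)$ or in $\In(Y)$ for a piece $Y$, so each has size $O(\lambda hS)$. During a sweep, one pool also has entries for variables that $P$ stores at the current position, of size at most $S$.
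\end{itemize}
The total is $O(h^2\lambda^2S)=O(h^2N^{2/h}S)$. This proves \cref{thm:upper}.

\section{The Lower Bound}\label{sec:lower}

Fix $h$ and $t\ge\max(2^h,1024)$, and put
\[
 k=t^{60},\qquad r=k/t^5,\qquad m=hk^2,\qquad \omega_j=3mhk^h\,(2k)^j .
\]
Variables will be \emph{wide}, of size $m$, or \emph{narrow}, of size $k$.
Since $h\le\log t$, we have $h(h+2)\le t$, $20h\le t$ and $10^4h\le t^2$.
We make no attempt to optimise constants.

\subsection{The Hard Program}

We define programs $\Block(j,\delta)$ of \emph{level} $j$, each with one wide input and one wide output.
The program $\Block(0,\delta)$ is a sequence of $\delta$ unary instructions with wide results.
Each reads the previous result and has work $\omega_0/\delta$.

For $j\ge1$, $\Block(j,\delta)$ contains copies $A_1,\ldots,A_k$ of $\Block(j-1,\delta)$, copies $B_1,\ldots,B_k$ of $\Block(j-1,k\delta)$, and instructions $q_i,p_i,c_i$ of work $\omega_{j-1}/h$ each.
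From its input $x_0$ it computes
\[
 x_i=q_i(A_i(x_{i-1})),\qquad y_i=p_i(B_i(x_i)),\qquad z_i=c_i(z_{i+1},y_i),
\]
where $z_{k+1}$ is $x_k$ and the output is $z_1$.
The $y_i$ are narrow, and the $x_i$ and $z_i$ are wide.
Its tree is $U_1$, where
\[
 U_i=A_i\seq q_i\seq\big((B_i\seq p_i)\parallel U_{i+1}\big)\seq c_i\quad(i<k),\qquad U_k=A_k\seq q_k\seq B_k\seq p_k\seq c_k .
\]
The hard program is $P=\Block(h,1)$.
All values of $\delta$ in it divide $k^h$, so every instruction has an integer work of at least $3m$.

A \emph{path through} a block goes from its input to its output.
The \emph{trunk} of a block is the path through it that uses only wide variables.
For $j\geq1$ it follows the trunk of $A_1$, then $q_1$, and so on up to $q_k$, and then $c_k,\ldots,c_1$.
The trunk of $Q=\Block(j,\delta)$ has at least $\len(Q):=k^j\delta$ instructions.

\begin{lemma}\label{lem:costs}
$P$ has work $W=\frac52\omega_h\le t^{300h}$, span $D\le3(2k)^h$ and space $S\le(h+2)m$.
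\end{lemma}

\begin{proof}
There are $(2k)^{h-j}$ blocks of level $j$.
Level $0$ contributes work $\omega_h$, and each of the other $h$ levels contributes $3\omega_h/(2h)$.
So $W=\frac{15}2h^22^hk^{2h+2}\le k^{5h}$.

The span $D_j(\delta)$ of $\Block(j,\delta)$ satisfies $D_j(\delta)\le kD_{j-1}(\delta)+D_{j-1}(k\delta)+3k$.
By induction, $D_j(\delta)\le\big(1+\sum_{i=1}^j3k/(2k)^i\big)(2k)^j\delta\le3(2k)^j\delta$.

By induction, a block of level $j$ stores at most $j+1$ wide and $jk$ narrow variables.
Indeed, besides what its current sub-block stores, it stores at most one wide variable and the $y_i$.
\end{proof}

\subsection{Routes and Covers}

Fix a reverse schedule for $P$ and an execution order of it, such that all three overheads are at most $t$.
Cuts now refer to this execution order.
For a step $e$, let $\tm(e)$ be the number of steps in the longest $\prec$-chain that ends in $e$.
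Then $1\le\tm(e)\le tD$, and $e\prec f$ implies $\tm(e)<\tm(f)$.

A \emph{route} is a sequence $e_1,\ldots,e_n$ of transposed steps in which the cotangent read by $e_{a+1}$ depends on the result of $e_a$ through linear steps and cells only.
It follows a path of $P$ backwards, and $e_1\prec\cdots\prec e_n$.
It \emph{carries} the variables whose cotangents are produced by $e_1,\ldots,e_{n-1}$.
Its \emph{duration} is $\tm(e_n)-\tm(e_1)+1$, which is at least $n$.

\begin{lemma}\label{lem:routes}
(a) Every path through $P$ is followed by some route.
(b) If a route starts before a cut and ends after it, then a cotangent of a variable that it carries is stored at that cut.
\end{lemma}

\begin{proof}
(a) Let each primitive on the path copy the first coordinate of its operand on the path to the first coordinate of its result, and set its other coordinates to zero.
Let all other primitives be zero.
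If the seed is the first basis vector, the correct result is non-zero.
Every transposed step for an instruction or operand off the path returns zero.
Tracing non-zero cotangents from the result back to the seed therefore gives a route that follows the path.

(b) Some data dependency in the chain from $e_1$ to $e_n$ crosses the cut.
Every value or cell in this chain is a cotangent of a carried variable.
\end{proof}

Let $Q$ be a block and $Z$ a set of narrow variables.
A set $\Gamma$ of transposed steps for instructions of $Q$ is a \emph{$(T,Z)$-cover} of $Q$ if every path through $Q$ that avoids $Z$ is followed by a route in $\Gamma$ of duration at most $T$.
The trunk avoids $Z$, so this requires $T\ge\len(Q)$.

Call a block of level $j\ge1$ \emph{overloaded} if the schedule has more than $t^3k$ steps, primal or transposed, for its instructions $q_1,\ldots,q_k$.
Let $\Over(Q)$ be the sum, over all overloaded blocks in $Q$ including $Q$ itself, of $\omega_j$ for the level $j$ of that block.
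The steps that overload a block of level $j$ have work more than $t^3\omega_j/(2h)$.
The whole schedule has work at most $\frac52t\omega_h$.
Hence $\Over(P)\le5h\omega_h/t^2$, and
\begin{equation}\label{eq:over}
 2^h\,\Over(P)\le\omega_h/4 .
\end{equation}

\subsection{Fork-Join Programs Cannot Pipeline}

Fix a block $Q$ of level $j\ge1$ and a number $T>0$, and put $\Delta=T/t^{20}$.
Let $V_i$ be the set of variables defined by $A_i$, $q_i$ and $B_i$.
These sets are pairwise disjoint.

An \emph{entry step} of $i$ is a transposed step for $q_i$.
A \emph{side route} of $i$ is a route that starts with a transposed step for $p_i$ and ends with one for an instruction of $A_i$.
It passes backwards through $B_i$ and $q_i$, and it carries only variables in $V_i$.
For an entry step $g$ of $i$, a side route of $i$ from $e$ to $f$ is \emph{old at $g$} if
\[
 \tm(e)\le\tm(g)-\Delta\qquad\text{and}\qquad g\prec f .
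\]
A set of variables \emph{blocks} $g$ if every route that is old at $g$ carries one of them.
We call $g$ \emph{clear} if some set of at most $r$ narrow variables blocks it, and \emph{congested} otherwise.
A set that blocks a congested step contains a wide variable or more than $r$ narrow ones, so it has total size at least $rk$.

The next lemma is the only place where we use that the parallelism of the schedule is nested.

\begin{lemma}\label{lem:congestion}
Suppose that $Q$ is not overloaded, and that a route of duration at most $T$ contains an entry step $g_i$ of every index $i$.
Then at most $k/100$ of the $g_i$ are congested.
\end{lemma}

\begin{proof}
Suppose that more are.
Divide the duration into $t^{20}$ half-open intervals of length $\Delta$.
Then there is a set $I$ of more than $t^{40}/100\ge10t^{39}$ indices whose steps $g_i$ are congested and have times that differ by less than $\Delta$.
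Let $g$ be the first of these steps on the route, and let $\theta$ be the cut just before $g$.
By \cref{lem:costs}, every cut stores a total size of at most
\begin{equation}\label{eq:capacity}
 t(h+2)m\ \le\ t^2k^2\ =\ t^7\cdot rk .
\end{equation}

\emph{Where old routes start.}
For each parallel node above $g$ in the schedule, call the child that does not contain $g$ a \emph{sibling}.
The siblings are disjoint, and they contain exactly the steps that are parallel to $g$.
Let $i\in I$, and let a route from $e$ to $f$ be old at $g_i$.
Then $g\prec f$ and $\tm(e)<\tm(g)$.
If $e$ is executed before $\theta$, the route crosses $\theta$.
Otherwise $e$ is parallel to $g$, so it lies in a sibling $R$.
The step $f$ follows both $e$ and $g$, so it follows the entire parallel node that separates them.
Hence the route crosses the cut just after the last step of $R$, which we call the \emph{end} of $R$.

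Say that a sibling \emph{serves} $i$ if it contains a transposed step for $p_i$ that is executed after $\theta$.
Consider the variables in $V_i$ that have a cotangent stored at $\theta$, or at the end of a sibling that serves $i$.
By \cref{lem:routes}(b) they block $g_i$, so they have total size at least $rk$.

\emph{Many siblings are needed.}
Call an index $i$ \emph{checkpointed} if a primal copy of a wide variable in $V_i$ is stored at $\theta$.
At most $t(h+2)\le t^7$ indices are checkpointed.
Put $d=t^{32}$, and let $J$ be the set of $i\in I$ such that $i\ge d$ and none of $i-d+1,\ldots,i$ is checkpointed.
Then $|J|\ge|I|-(t^7+1)d\ge8t^{39}$.

Let $b$ siblings serve an index in $J$.
We sum the sizes above over $i\in J$, and apply \cref{eq:capacity} to $\theta$ and to the $b$ ends.
This gives $|J|\le(b+1)t^7$, so $b\ge t^{32}$.

\emph{Each of them recomputes.}
Let $R$ serve $i\in J$.
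Then a step of $R$ after $\theta$ reads a primal copy of the output of $B_i$.
A step outside $R$ that precedes a step of $R$ also precedes $g$.
So every primal copy that $R$ reads after $\theta$ is either stored at $\theta$ or produced in $R$ after $\theta$.

Apply this repeatedly, going backwards along the trunk of $B_i$, then $q_i$, the trunk of $A_i$, then $q_{i-1}$, and so on.
Up to and including $x_{i-d+1}$, the variables that we meet are wide and lie in $V_{i-d+1}\cup\cdots\cup V_i$.
None of them has a primal copy stored at $\theta$.
Hence $R$ contains primal steps for $q_{i-d+1},\ldots,q_i$.

The siblings together contain at least $bd\ge t^{64}>t^3k$ such steps.
So $Q$ is overloaded, a contradiction.
\end{proof}

\subsection{Twice or Quickly}

Put $\zeta=100t^3r=100k/t^2$, so that $h\zeta\le k/100$.

\begin{lemma}\label{lem:dichotomy}
Let $Q$ be a block of level $j\ge1$ that is not overloaded, and let $\Gamma$ be a $(T,Z)$-cover of $Q$ with $|Z|\le k/100$.
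For at least $0.96k$ indices $i$ there is a set $Z'$ of at most $|Z|+\zeta$ narrow variables such that $\Gamma$ contains a $(100T/k,Z')$-cover of $A_i$ and, disjoint from it, one of the following:
\begin{enumerate}
\item a $(T,Z')$-cover of $A_i$ and a $(T,Z')$-cover of $B_i$;
\item a $(2\Delta,Z')$-cover of $B_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_i$ be the set of transposed steps $f$ for instructions of $A_i$ such that $g\prec f$ and $\tm(f)<\tm(g)+\Delta$ for some clear entry step $g$ of $i$.

\emph{The first cover.}
Call $i$ \emph{bad} if $\Gamma\cap F_i$ is not a $(100T/k,Z)$-cover of $A_i$.
For each bad $i$, choose a path through $A_i$ that avoids $Z$ and witnesses this.
For every other $i$, choose the trunk.
Joined by the $q_i$ and followed by $c_k,\ldots,c_1$, these paths form a path through $Q$ that avoids $Z$.
Take a route in $\Gamma$ of duration at most $T$ that follows it.

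For each $i$, consider the stretch of this route from its entry step $g_i$ to its last step in $A_i$.
The stretches occupy disjoint intervals of time, so at most $k/100$ of them have duration above $100T/k$.
By \cref{lem:congestion}, at most $k/100$ of the $g_i$ are congested.
For any other $i$, the steps of the stretch in $A_i$ lie in $F_i$, because $100T/k\le\Delta$.
Such an $i$ is not bad, by the choice of the paths.
So at most $2k/100$ indices are bad.

Discard the bad indices, those with $y_i\in Z$, and those with more than $100t^3$ entry steps.
Since $Q$ is not overloaded, at least $0.96k$ indices remain.
Fix one of them.
For each of its clear entry steps choose a blocking set of at most $r$ narrow variables, and let $Z'$ be the union of these sets and $Z$.
Then $|Z'|\le|Z|+\zeta$, and $\Gamma\cap F_i$ is the required first cover.

\emph{The other covers.}
Let $\pi$ and $\pi'$ be paths through $A_i$ and $B_i$ that avoid $Z'$.
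Consider the path through $Q$ that follows the trunk up to $x_{i-1}$, and then $\pi$, $q_i$, $\pi'$, $p_i$ and $c_i,\ldots,c_1$.
It avoids $Z$.
Choose a route for it in $\Gamma$ of duration at most $T$.
Let $\sigma(\pi,\pi')$ be the part of this route from its step for $p_i$ to its last step in $A_i$.

Suppose first that for every $\pi$ there is a $\pi'$ such that $\sigma(\pi,\pi')$ has no step in $F_i$.
Then $\Gamma\setminus F_i$ contains a $(T,Z')$-cover of $A_i$.
Taking the trunk for $\pi$ and varying $\pi'$ shows that $\Gamma$ also contains a $(T,Z')$-cover of $B_i$.
This is case (1).

Otherwise there is a $\pi$ such that, for every $\pi'$, the route $\sigma(\pi,\pi')$ has a step $f\in F_i$.
Let $g$ be a clear entry step that witnesses $f\in F_i$, and let $e$ be the first step of $\sigma(\pi,\pi')$.
The part from $e$ to $f$ is a side route with $g\prec f$.
It carries no variable of the blocking set chosen for $g$, so it is not old at $g$.
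Therefore
\[
 \tm(e)>\tm(g)-\Delta>\tm(f)-2\Delta .
\]
The steps that follow $\pi'$ lie strictly between $e$ and $f$, so they form a route of duration at most $2\Delta$.
This is case (2).
\end{proof}

\subsection{Induction on the Level}

Put $\beta=1/\log k$, so that $k^\beta=2$ and $\beta\le1/600$.
Write $\work(\Gamma)$ for the total work of the steps in $\Gamma$.

\begin{lemma}\label{lem:induction}
Let $Q$ be a block of level $j$, and let $\Gamma$ be a $(T,Z)$-cover of $Q$ with $|Z|\le(h-j)\zeta$. Then
\[
 \work(\Gamma)+2^j\,\Over(Q)\ \ge\ 1.07^j\,\big(\len(Q)/T\big)^\beta\,\omega_j .
\]
\end{lemma}

\begin{proof}
Recall that $\len(Q)\le T$.
If $j=0$, then $\Gamma$ has a step for every instruction of $Q$, so $\work(\Gamma)\ge\omega_0$.
If $Q$ is overloaded, then $2^j\Over(Q)\ge2^j\omega_j$ suffices.

Otherwise put $\varphi=1.07^{j-1}(\len(Q)/T)^\beta\omega_{j-1}$, and take an index $i$ given by \cref{lem:dichotomy}.
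We have $\len(A_i)=\len(Q)/k$, $\len(B_i)=\len(Q)$ and $\Delta=T/k^{1/3}$.
The induction hypothesis applies to each cover in that lemma, with the following right-hand sides:
\[
\begin{array}{l|l}
\text{cover} & \text{right-hand side}\\\hline
(100T/k,Z')\text{ of }A_i & 100^{-\beta}\varphi\ \ge\ 0.99\,\varphi\\
(T,Z')\text{ of }A_i & k^{-\beta}\varphi\ =\ 0.5\,\varphi\\
(T,Z')\text{ of }B_i & \varphi\\
(2\Delta,Z')\text{ of }B_i & 2^{1/3-\beta}\varphi\ \ge\ 1.25\,\varphi
\end{array}
\]
In both cases, the index $i$ contributes at least $2.24\,\varphi$.
All the covers are disjoint subsets of $\Gamma$, and each sub-block is covered at most twice.
Summing gives
\[
 \work(\Gamma)+2\cdot2^{j-1}\Over(Q)\ \ge\ 0.96k\cdot2.24\,\varphi\ \ge\ 1.07\cdot2k\,\varphi .
\]
This is the claim, because $\omega_j=2k\,\omega_{j-1}$.
\end{proof}

\begin{proof}[Proof of \cref{thm:lower}]
By \cref{lem:routes}(a), the set $\Gamma$ of all transposed steps is a $(tD,\emptyset)$-cover of $P$.
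By \cref{lem:costs}, $tD\le3t2^h\len(P)\le k\,\len(P)$, so $(\len(P)/(tD))^\beta\ge1/2$.
\Cref{lem:induction} and \cref{eq:over} give
\[
 \work(\Gamma)\ \ge\ 1.07^h\omega_h/2-\omega_h/4\ \ge\ 1.07^h\omega_h/4\ =\ 1.07^h\,W/10 .\qedhere
\]
\end{proof}

\section{Consequences for Parallel AD}\label{sec:consequences}

\begin{corollary}\label{cor:main}
There is a constant $C$ such that the following hold for all sufficiently large $W$, for reverse schedules and in the worst case over programs of work at most $W$.
\begin{enumerate}
\item Let $2^{C\sqrt{\log W}}\le s\le W^{1/C}$. If the span and space overheads must be at most $s$, then the optimal work overhead is $2^{\Theta(\log W/\log s)}$.
\item The optimal value of the largest of the three overheads is $2^{\Theta(\sqrt{\log W})}$.
\item For single-use schedules, the largest of the three overheads is $W^{\Omega(1)}$.
\end{enumerate}
\end{corollary}

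\begin{proof}
(1) For the upper bound, programs with one instruction are trivial.
Otherwise use \cref{thm:upper} with $h=\min(\lceil4\log W/\log s\rceil,\lceil\log N\rceil)$.
The span overhead is $O(\log^2W)$ and the space overhead is $O(\sqrt s\log W)$, and both are at most $s$.

For the lower bound, use \cref{thm:lower} with $t=\lceil s\rceil$ and $h=\lfloor\log W/(300\log t)\rfloor$.
For large $C$ we have $h\ge70$ and $2^h\le t$.
The work overhead then either exceeds $t$ or is at least $1.07^h/10$, and both are $2^{\Omega(h)}$.

(2) Apply (1) with $s=2^{C\sqrt{\log W}}$.

(3) A single-use schedule spends at most twice the work of the program on transposed steps.
Since $1.07^{45}>20$, \cref{thm:lower} with $h=45$ and $t=\lfloor W^{1/13500}\rfloor$ shows that one of its overheads exceeds $t$.
\end{proof}

\paragraph{Nesting Is the Cause}
Run Griewank's bisection scheme on the serial order of $P$, with one cell for each variable.
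This takes work $O(W\log N)$ and space $O(S\log N)$.
A chain of data dependencies in it follows one path of $P$ forwards, by primal steps, and then one path backwards, by transposed and accumulation steps.
So its data dependencies have depth $O(D)$.
If arbitrary synchronisation is allowed, and span is read as this depth, logarithmic overhead is possible.
By \cref{cor:main}, no fork-join schedule achieves the same on all programs, whatever its data flow.
A language that wants polylogarithmic overhead from black-box AD therefore needs a form of synchronisation in derivative programs, such as futures or pipelines, that its source programs do not use.

\paragraph{Limitations}
\Cref{thm:upper} is a transformation of branch-free programs.
With data-dependent control flow it applies to each execution trace, but we have not shown how to construct the schedule at run time within the same bounds.
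\Cref{thm:lower} does not cover methods that inspect the primitives, or that combine cotangents of different variables in one value.
It also says nothing about derivative programs that are tuned to a fixed number of processors and do not preserve the span.
Finally, the constants in the exponents of the two theorems are far apart, and the hard programs are very large, so the separation is an asymptotic one.

\section{Related Work}\label{sec:related}

The question studied here comes from Smeding and V\'ak\'ar~\cite{efficient-chad}.
We follow them in requiring constants that do not depend on the program, in allowing atomic accumulation, and in charging additions to the creation of cotangents.
Their analysis rests on using each cotangent at most once.
\Cref{cor:main}(3) shows the price of that discipline once span and space are both counted.

Logarithmic checkpointing is due to Griewank~\cite{griewank}, and is closely related to Bennett's reversible simulation~\cite{bennett}.
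Optimal sequential schedules are studied in~\cite{grimm,revolve}, and Siskind and Pearlmutter~\cite{siskind} automate the method for arbitrary sequential programs.
Our sweeps are this technique.
Parallel reversal schedules~\cite{walther} solve a different problem: they use extra processors to hide the recomputation in a sequential program.

Kaltofen and Singer~\cite{kaltofen-singer} show that gradients of arithmetic circuits can preserve both size and depth.
Parallelism-preserving reverse AD for programs is developed in PARAD~\cite{parad}, Dex~\cite{dex}, Futhark~\cite{futhark-ad} and parallel dual-numbers AD~\cite{parallel-dual}.
To our knowledge, no earlier work bounds work, span and space together with subpolynomial overhead for all branch-free fork-join programs, or shows that polylogarithmic overhead is impossible.

Splitting a context into the part that bypasses its hole and the part that passes through it is the idea behind Brent's restructuring of formulas~\cite{brent}.
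Cutting at many places at once, so that duplication happens on few levels, is used for formulas by Bshouty, Cleve and Eberly~\cite{bce} and by Bonet and Buss~\cite{bonet-buss}.
\Cref{lem:skeleton} is a standard tree partition in the style of Frederickson~\cite{frederickson}, and our layers follow heavy paths~\cite{sleator-tarjan}.

It is well known that nested parallelism adds dependencies that pipelining avoids~\cite{blelloch-reid-miller,dinh}.
Our lower bound cannot fix one dependency graph, because a schedule may choose its own through recomputation and linearity.
The count of recomputations in \cref{lem:congestion} is a pebbling argument in the tradition of~\cite{lengauer-tarjan}.

\end{document}
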